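\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Th}{Theorem}
\newtheorem{Co}{Corollary}
\newtheorem{Le}{Lemma}
\newcommand{\df}{{\rm d}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Phase retrieval beyond minimum phase: the winding rate as a threshold for the guard band}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kramers--Kronig receiver requires a field that does not wind around the origin. We show that windings can be compensated by a guard band, at one hertz for each winding per second. Consider a stationary ergodic single-sideband field that satisfies a mild moment condition, winds $W$ times per second, and has a known spectrum below the frequency $G$. If $W<G$, the intensity determines the field, and a convex program recovers its filtered samples with an error at most proportional to the intensity error. If $W>G$, and no upper band edge is imposed, the phase at any given instant can take any value. For a Gaussian signal with a flat spectrum of width $B$ and carrier-to-signal power ratio $\rho$, the threshold is $G/B=1/[2(e^\rho-1)]$, below one percent at 6~dB. For long periodic Gaussian blocks whose spectrum is positive above $G$ and has a power-law tail, $W=G$ is also the threshold of exact recovery for every receiver, even one that knows the signal statistics.
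\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{here} are two standard ways of obtaining a complex optical field from a single photodiode. Both place a carrier on one side of the signal spectrum. The first separates carrier and signal by a guard band as wide as the signal \cite{Lowery}, and so gives up half of the spectrum. The second, the Kramers--Kronig (KK) receiver \cite{KK}, needs no guard band but requires a field of minimum phase. Mecozzi \cite{Mecozzi} showed that this requirement is met precisely when the trajectory of the field does not encircle the origin. The price is a strong carrier, and for a stationary Gaussian signal no finite carrier is strong enough.

Much work has gone into reducing these overheads, by iterative cancellation of the signal--signal beating \cite{Li}, by clipping \cite{Clip}, or by adding a second photodiode \cite{Blech}. It is also known that, with suitable coding and optical noise only, square-law detection costs at most one bit per degree of freedom \cite{MS,TK}. In the dual problem of Fourier phase retrieval, a strong reference sample permits convex recovery \cite{Huang}, bands of known samples have been used in linear algorithms \cite{Yagle}, and one known sample determines almost every finite sequence \cite{Beinert}, though without a guarantee of stable and efficient recovery \cite{Survey}. To our knowledge, none of these results gives the guard band that is needed at a given carrier power.

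We answer this question by giving a meaning to the winding number when it is not zero: the number of windings per second is the bandwidth that the receiver must know in advance. Sufficiency holds for every stationary ergodic field that satisfies a moment condition. Necessity holds in two senses. It holds for all such fields if the receiver, like the KK receiver, makes no use of an upper band edge. It also holds for exact recovery of long Gaussian blocks with a power-law spectral tail, whatever the receiver.

Several of our tools are classical. The algorithm for a finite block is Carath\'eodory--Fej\'er interpolation, and the construction of competing fields follows the idea of the Adamyan--Arov--Krein theorem \cite[Ch.~IV]{Garnett}. The dimension count is that of Murray and von Neumann, which also underlies the identification of mean winding with a Toeplitz index \cite{CDSS}. Deterministic density criteria for Toeplitz kernels are given in \cite{MP}. The relaxation of intensity equations to inequalities is used in \cite{PhaseMax}.

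The paper is organized as follows. Section~\ref{sec:crit} proves the winding criterion. Section~\ref{sec:dd} derives a receiver and the trade-off between carrier power and guard band. Section~\ref{sec:block} treats finite blocks and proves the converse for arbitrary receivers, and Section~\ref{sec:dual} exchanges time and frequency.

\section{A winding criterion for phase retrieval}\label{sec:crit}

We use the transform $\hat f(\nu)=\int f(t)e^{-2\pi i\nu t}\df t$. The sign is opposite to that of \cite{Mecozzi}, so single-sideband fields are analytic in the upper half plane, whose Hardy spaces we denote by $H^p$. Let
\[
\df\Pi=\frac{\df t}{\pi(1+t^2)},\qquad \cH=(t+i)H^2 .
\]
Then $\cH$ is the closed span in $L^2(\Pi)$ of the tones $e^{2\pi i\nu t}$, $\nu\ge0$. Angular brackets denote expectation, and $x_+=\max(x,0)$.

We call a random field $E(t)$ \emph{regular} if it is stationary and ergodic, has locally absolutely continuous paths and spectrum in $[0,\infty)$, and satisfies, for some $a>0$,
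\begin{equation}\label{mom}
\langle |E|^2+|E'|^2\rangle<\infty,\qquad
\left\langle \frac{1+|E'|}{|E|^{1+a}}\right\rangle<\infty .
\end{equation}
By H\"older's inequality, the second condition holds with $a=1/4$ if $E(0)$ has a bounded density and $\langle|E'|^4\rangle<\infty$. Any independent circular Gaussian component, however weak, makes the density bounded.

The spectral representation shows that a regular field belongs to $\cH$ almost surely (a.s.). Moreover
\[
\sup_{[0,1]}|E|^{-a}\le |E(0)|^{-a}+a\int_0^1\frac{|E'|}{|E|^{1+a}}\,\df t
\]
has finite mean. By the Borel--Cantelli lemma, $E$ has a.s.\ no real zeros, and
\begin{equation}\label{poly}
1/|E(t)|\le C(1+|t|)^{m-1}
\end{equation}
for an integer $m\ge1$ and a random constant $C$. The \emph{winding rate}
\begin{equation}\label{W}
W=\frac1{2\pi}\left\langle \im\frac{E'}{E}\right\rangle
\end{equation}
is finite by (\ref{mom}). By the ergodic theorem, it is the net number of turns around the origin per unit time.

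Fix $G>0$ and put $S(t)=e^{2\pi iGt}$. The single-sideband fields that agree with $E$ below the frequency $G$ form the closed affine space
\[
\cA=E+S\cH .
\]
The main example is $E=A+X$, where $A$ is a constant carrier and $X$ has spectrum in $[G,\infty)$. Then $\cA=A+S\cH$ is known to the receiver. The definition also allows known pilots in the guard band.

We use the following standard facts \cite{Garnett,MP}.
\begin{enumerate}
\item A nonzero $E\in\cH$ has $\log|E|\in L^1(\Pi)$ and factors as $E=UE_0$, with $U$ inner (all-pass) and $E_0$ outer (of minimum phase). Up to a constant phase, $E_0$ is the output of the KK receiver.
\item The Smirnov class is closed under products and under division by outer functions. It contains every $H^p$, and its members with bounded boundary values lie in $H^\infty$. An analytic function with positive real part is outer.
\item For inner $U$, let
\[
K_U=H^2\ominus UH^2=\{f\in H^2:U\bar f\in H^2\}.
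\]
If $U=e^{i\beta}$ is analytic across $\R$, so are the elements of $K_U$, and every orthonormal basis of $K_U$ satisfies $\sum_j|f_j(t)|^2=\beta'(t)/2\pi$. In particular $K_S$ consists of the $L^2$ functions with spectrum in $[0,G]$, and for it the sum equals $G$.
\item The conjugate function $\psi$ of a function in $L^1(\Pi)$ satisfies $\Pi\{|\psi|>x\}=o(1/x)$ as $x\to\infty$ (Kolmogorov).
\end{enumerate}

\begin{Le}\label{Le1}
The inner factor of a regular field is a.s.\ analytic across $\R$. Its phase $\beta$ satisfies $\langle\beta'\rangle=2\pi W$.
\end{Le}

\begin{proof}
The functions $E$ and $\log|E_0|$ are Poisson integrals of continuous functions, so they are continuous up to $\R$. Hence $|U(z)|\to1$ at every real point, and $U$ extends across $\R$ by reflection. It follows that $\log E_0$ is continuous up to $\R$. The continuous phase of $E$ is therefore $\phi=\beta+\psi$, where $\psi$ is a conjugate function of $\log|E|$.

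A translation of $E$ translates $U$, up to a constant phase. So $\beta'$ is a nonnegative stationary ergodic process. As $t\to\infty$, we have $\beta(t)/t\to\langle\beta'\rangle\in[0,\infty]$ and $\phi(t)/t\to2\pi W$. If these limits differed, we would have $|\psi(t)|\ge ct$ for some $c>0$ and all large $t$. Then $\Pi\{|\psi|>x\}\ge c'/x$ for large $x$, contrary to fact 4.
\end{proof}

Thus $W\ge0$, and $W=0$ exactly when $E$ is of minimum phase. This is the stationary form of the criterion of \cite{Mecozzi}. By fact 3, the lemma also says that $K_U$ has $W$ dimensions per unit time, while $K_S$ has $G$. We now compare the two spaces.

\begin{Le}\label{Le2}
Let $E$ be regular. If $W<G$, then $K_S\cap UH^2$ is a.s.\ infinite dimensional. If $W>G$, then $K_U\cap SH^2$ is a.s.\ infinite dimensional.
\end{Le}

\begin{proof}
Call an operator on $L^2(\R)$ covariant if it depends measurably on $E$ and a translation of $E$ conjugates it by the same translation. Let $\chi_j$ be multiplication by the indicator of $[j,j+1)$. For a covariant $Z\ge0$, put $\tau(Z)=\langle\tr\chi_0Z\chi_0\rangle$. For any covariant $V$, stationarity gives
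\begin{align}
\tau(V^*V)&=\sum_j\langle\|\chi_jV\chi_0\|_{\rm HS}^2\rangle\nonumber\\
&=\sum_j\langle\|\chi_0V\chi_{-j}\|_{\rm HS}^2\rangle=\tau(VV^*),\label{trace}
\end{align}
where HS stands for Hilbert--Schmidt.

Suppose $W<G$. The orthogonal projections $P$ onto $K_S$ and $Q$ onto $K_U$ are covariant, with $\tau(P)=G$ and $\tau(Q)=W$. Let $N$ project onto $\operatorname{ran}P\cap\ker Q=K_S\cap UH^2$. Let $V$ be the partial isometry in the polar decomposition of $QP$. It is covariant, being the strong limit of $QP(PQP+\epsilon)^{-1/2}$ as $\epsilon\to0^+$. We have $V^*V=P-N$ and $VV^*\le Q$, so (\ref{trace}) gives
\[
\tau(N)\ge G-W>0 .
\]
For an orthonormal basis $f_j$ of $\operatorname{ran}N$, the function $\sum_j|f_j(t)|^2$ does not depend on the basis. It is a stationary ergodic process of mean $\tau(N)$. Its integral over $\R$, which is the dimension of $\operatorname{ran}N$, is therefore a.s.\ infinite. For $W>G$, exchange $S$ and $U$.
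\end{proof}

Both spaces have the form $K_{U_1}\cap U_2H^2$. They have the following \emph{division property}: if $f$ is in the space and $f/U_2$ vanishes at a point $z_0$ with $\im z_0\ge0$, then $f/(t-z_0)$ is in the space. Indeed, $(f/U_2)/(t-z_0)$ and $U_1\bar f/(t-\bar z_0)$ are both in $H^2$. For real $z_0$ this uses analyticity across $\R$.

We measure the amount by which a candidate field $q$ exceeds the true intensity by
\begin{equation}\label{Delta}
\Delta(q)=\int\left(|q|^2-|E|^2\right)_+\df\Pi .
\end{equation}

\begin{Th}\label{Th1}
Let $E$ be regular with $W<G$. Almost surely, for every compact interval $J$ there is a finite $K$, depending on $J$, $G$ and the path of $E$, such that every $q\in\cA$ satisfies
\begin{align}
\int_J|q-E|^2\,\df t&\le K\,\Delta(q),\label{s1}\\
\left|\int(q-E)\,\chi\,\df t\right|&\le K\,\|\chi\|_{C^1}\,\Delta(q)\label{s2}
\end{align}
for all $\chi\in C^1(\R)$ supported in $J$. In particular, $E$ is the only field in $\cA$ with $|q|\le|E|$. If in addition $E$ and $q$ have spectrum in $[0,F]$, then, with $K$ depending also on $F$,
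\begin{equation}\label{s3}
\sup_J|q-E|\le K\,\Delta(q).
\end{equation}
\end{Th}

\begin{proof}
By Lemma~\ref{Le2}, there is a nonzero $R_0\in K_S\cap UH^2$ such that $R_0/U$ vanishes to order at least $m$ at $z=i$. The function $R_0$ is entire and bounded on $\R$. Divide it by $(t-i)^m$, and divide out its finitely many zeros in $J$. This gives $R\in K_S\cap UH^2$ with no zeros in $J$ and with $|R(t)|\le C(1+|t|)^{-m}$. By (\ref{poly}), the weight
\[
\omega=|R|^2/|E|^2
\]
is at most $C/(1+t^2)$. It is bounded away from zero on $J$.

Let $h=q-E\in S\cH$ and define
\begin{equation}\label{Gamma}
\Gamma=\omega\bar Eh=\big[(t+i)S\bar R\big]\left[\frac{(t+i)R}{UE_0}\right]\left[\frac{h}{S(t+i)^2}\right].
\end{equation}
The first two factors are in the Smirnov class and bounded on $\R$, hence in $H^\infty$. The third is a product of two $H^2$ functions. Thus $\Gamma\in H^1$, and $\hat\Gamma(\nu)=0$ for $\nu\le0$.

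Put $D=|q|^2-|E|^2$ and $\epsilon=\int\omega D_+\,\df t$, so that $\epsilon\le C\Delta(q)$. We have
\begin{equation}\label{key}
\omega D=2\re\Gamma+\omega|h|^2 .
\end{equation}
Since $\int\Gamma\,\df t=0$, integration gives
\begin{equation}\label{energy}
\int\omega|h|^2\,\df t=\int\omega D\,\df t\le\epsilon ,
\end{equation}
which proves (\ref{s1}). Using (\ref{key}) again, together with the equality in (\ref{energy}), we obtain
\[
\int|2\re\Gamma|\,\df t\le\int\omega\,(|D|+D)\,\df t=2\epsilon .
\]
For $\nu>0$, the transforms of $\Gamma$ and $2\re\Gamma$ coincide. Hence $|\hat\Gamma|\le2\epsilon$ everywhere, and for every $\kappa$ with $\kappa,\kappa'\in L^2$,
\begin{equation}\label{test}
\left|\int\Gamma\kappa\,\df t\right|\le2\epsilon\|\hat\kappa\|_1\le C\epsilon\,(\|\kappa\|_2+\|\kappa'\|_2).
\end{equation}
Since $|R|^2h=\Gamma E$, the choice $\kappa=\chi E/|R|^2$ proves (\ref{s2}).

In the band-limited case, $|R|^2h$ has spectrum in $[0,F+G]$. Let $\varphi$ be a Schwartz function with $\hat\varphi=1$ on this interval. Then
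\[
|R(t)|^2h(t)=\int\Gamma(u)E(u)\varphi(t-u)\,\df u .
\]
Both $E$ and $E'$ are a.s.\ in $L^2(\Pi)$. So (\ref{test}) applies to $\kappa=E\varphi(t-\cdot)$, uniformly for $t\in J$, and gives (\ref{s3}).
\end{proof}

The bounds (\ref{s2}) and (\ref{s3}) are linear in the intensity error. They hold for all candidates, and not only for those close to $E$. On the other side of the threshold, even uniqueness is lost.

\begin{Th}\label{Th2}
Let $E$ be regular with $W>G$.

a) Almost surely, for all real $t_0$ and $\theta$ there is $q\in\cA$ such that $|q|=|E|$, the ratio $q/E$ is real analytic, and $q(t_0)=e^{i\theta}E(t_0)$.

b) There is a field $q\in\cA$, jointly stationary with $E$, such that a.s.\ $|q(t)|=|E(t)|$ and $q(t)\ne E(t)$ for almost all $t$.
\end{Th}

\begin{proof}
Suppose that $\omega\in L^1(\Pi)$ is nonnegative, not identically zero, and satisfies
\begin{equation}\label{om}
\frac{U\omega}{S(t+i)^2}\in H^1 .
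\end{equation}
Let $\Omega$ be an analytic function whose real part is the Poisson integral of $\omega$. On $\R$, define
\begin{equation}\label{q}
q=-E\,\frac{\bar\Omega}{\Omega}=E\left(1-\frac{2\omega}{\Omega}\right).
\end{equation}
Then $|q|=|E|$. The function
\[
\frac{E-q}{SE_0}=\frac{2\,U\omega/S}{\Omega}
\]
is in the Smirnov class, because $\Omega$ is outer. It is bounded by $2$ on $\R$, so it is in $H^\infty$. Therefore $q\in\cA$.

For a), Lemma~\ref{Le2} and the division property give $f\in K_U\cap SH^2$ with $f(t_0)\ne0$. The weight $\omega=|f|^2$ satisfies (\ref{om}), since $U\omega/S=(f/S)(U\bar f)\in H^1$. It is real analytic, so $\Omega$ extends analytically across $\R$. So does the ratio $q/E$, which is meromorphic near $\R$ and of modulus one on it. We are free to add an imaginary constant to $\Omega$. Since $\re\Omega(t_0)>0$, this makes $-\bar\Omega(t_0)/\Omega(t_0)$ take every value of modulus one except $1$. For that value, take $q=E$.

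For b), let $\omega=\sum_j|f_j|^2$, where $f_j$ is an orthonormal basis of $K_U\cap SH^2$. This process is stationary and positive almost everywhere, and $\langle\omega\rangle\le W$. The series thus converges a.s.\ in $L^1(\Pi)$, and (\ref{om}) holds. By Cotlar's theorem \cite{Cotlar}, the Hilbert transform
\[
\tilde\omega(t)=\lim_{L\to\infty}\frac1\pi\,\mathrm{p.v.}\!\int_{-L}^{L}\frac{\omega(t-u)}{u}\,\df u
\]
of an integrable stationary process exists a.s.\ for almost all $t$. It is a conjugate function of $\omega$ and is jointly stationary with $E$. Take $\Omega=\omega+i\tilde\omega$ in (\ref{q}).
\end{proof}

The fields (\ref{q}) are in general not band-limited. A receiver that can rely on an exact upper band edge may succeed with $W>G$, as the scheme of \cite{Lowery} does with a weak carrier. Even then the winding condition cannot be relaxed in general. For nonreal $c$, the two fields
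\[
1+c\,e^{2\pi iWt}+e^{4\pi iWt},\qquad 1+\bar c\,e^{2\pi iWt}+e^{4\pi iWt}
\]
have the same intensity, the same carrier and winding rate $W$. They respect the guard band as soon as $W\ge G$.

\section{Trading carrier power for guard band}\label{sec:dd}

From now on $E=A+X$, where $A\ne0$ and $X$ has spectrum in $[G,\infty)$. The carrier-to-signal power ratio is $\rho=|A|^2/\langle|X|^2\rangle$. Only the positive part of the intensity error enters (\ref{Delta}), and this leads to a convex receiver.

\begin{Co}\label{Co1}
Let $E$ be regular with $W<G$, and let $Y\in L^1(\Pi)$ be any real photocurrent. The convex problem
\begin{equation}\label{prog}
\min_{q\in A+S\cH}\ \int\left(|q|^2-Y\right)_+\df\Pi
\end{equation}
has a solution. Every solution satisfies (\ref{s1}) and (\ref{s2}) with $\Delta(q)$ replaced by $\int\big|Y-|E|^2\big|\,\df\Pi$.
\end{Co}

\begin{proof}
The functional is convex, continuous and coercive on a closed affine subspace of $L^2(\Pi)$, so it has a minimizer $q$. Since $E$ is a competitor,
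\begin{align*}
\Delta(q)&\le\int(|q|^2-Y)_+\df\Pi+\int(Y-|E|^2)_+\df\Pi\\
&\le\int(|E|^2-Y)_+\df\Pi+\int(Y-|E|^2)_+\df\Pi .\qedhere
\end{align*}
\end{proof}

No noise model is needed. The difference $Y-|E|^2$ may contain thermal noise, and also the beating of optical noise that lies in the guard band or on the other side of the carrier. The receiver does not use the modulation format, and it does not locate the windings.

\begin{Co}\label{Co2}
Let $X$ be a nonzero circular Gaussian process with spectral density $s$ supported in $[G,\infty)$ and $\int\nu^2s\,\df\nu<\infty$. Let $\nu_c=\int\nu s\,\df\nu/\int s\,\df\nu$ be its center frequency. Then $E$ is regular and
\begin{equation}\label{rice}
W=\nu_c\,e^{-\rho}.
\end{equation}
If $s$ is flat on $[G,G+B]$ and zero elsewhere, Theorem~\ref{Th1} applies when
\begin{equation}\label{trade}
\frac GB>\frac1{2(e^\rho-1)},
\end{equation}
and Theorem~\ref{Th2} applies when the inequality is reversed.
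\end{Co}

\begin{proof}
A Gaussian process with a spectral density is ergodic, and (\ref{mom}) holds by the remark that follows it. Gaussian regression shows that the conditional mean of $X'(0)$ given $X(0)$ is $2\pi i\nu_cX(0)$. Thus $W=\nu_c\re\langle X/(A+X)\rangle$. The average of $X/(A+X)$ over the phase of $X$ is $1$ if $|X|>|A|$, and $0$ if $|X|<|A|$. The first event has probability $e^{-\rho}$. For the flat spectrum, $\nu_c=G+B/2$.
\end{proof}

Equation (\ref{rice}) is the net click rate familiar from FM reception \cite{Rice}. For $\rho=1$, $2$ and $4$, that is about 0, 3 and 6~dB, the threshold (\ref{trade}) is about 29\%, 7.8\% and 0.93\% of the signal bandwidth. The rate (\ref{rice}) is positive for every $\rho$, so the KK output differs from the field even in the absence of noise. When (\ref{trade}) holds, the receiver (\ref{prog}) has no such error floor.

There is also a sufficient condition that involves only average powers.

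\begin{Co}\label{Co3}
If $E=A+X$ is regular and $X$ has spectrum in $[G,F]$, then $W\le F\log(1+e/\rho)$. In particular, Theorem~\ref{Th1} applies whenever $\rho\,G\ge eF$, whatever the peak power of $X$.
\end{Co}

\begin{proof}
We have $E(i\eta)\to A$ as $\eta\to\infty$. So $U$ has no exponential factor and is a Blaschke product. Each zero contributes $2\pi$ to $\int\beta'\,\df t$. By Lemma~\ref{Le1}, the zeros $\lambda$ of $E$ in the upper half plane therefore have mean density $W$ in time. Also, $\log|E(i\eta)|$ is at most the Poisson integral of $\log|E|$, so the ergodic theorem gives $\log|A|\le\langle\log|E|\rangle$.

For $y>0$, the field $E_y(z)=E(z-iy)$ is in $\cH$ and vanishes at the points $\lambda+iy$. Apply the Poisson--Jensen inequality to $E_y$ at $z=iy$ and take expectations. Since
\[
\int\log\left|\frac{t-\bar\lambda+2iy}{t-\lambda}\right|\df t=2\pi y ,
\]
we obtain $\langle\log|E|\rangle\le\langle\log|E_y|\rangle-2\pi yW$. Next, $\langle|E_y|^2\rangle\le|A|^2(1+e^{4\pi Fy}/\rho)$. Jensen's inequality now gives
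\[
4\pi yW\le\log\left(1+e^{4\pi Fy}/\rho\right).
\]
Take $y=1/(4\pi F)$.
\end{proof}

\section{Blocks of finite length}\label{sec:block}

Theorem~\ref{Th2} leaves open whether knowledge of the signal statistics could eliminate the competing fields. We now show that it cannot for Gaussian blocks whose spectrum has a power-law tail, however weak.

Let $s\ge0$ be bounded and piecewise continuous, supported in $[G,\infty)$, with positive integral and $s(\nu)=O(\nu^{-4})$. Let $E$ be the corresponding field of Corollary~\ref{Co2}, and $W$ its winding rate (\ref{rice}). A block of duration $T$ is $E_T(t)=p(e^{2\pi it/T})$, where
\begin{equation}\label{block}
p(z)=A+\sum_{k>g}\sigma_k\xi_kz^k,\qquad \sigma_k^2=\frac{s(k/T)}{T}.
\end{equation}
Here $g=\lfloor GT\rfloor$ is the number of empty subcarriers, and the $\xi_k$ are independent standard circular Gaussian variables. As in Section~\ref{sec:crit}, $p$ is a.s.\ continuous and nonzero on the unit circle. Its winding number $w$ is the number of its zeros in the unit disk.

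\begin{Le}[Carath\'eodory--Fej\'er]\label{Le3}
Let $p_0$ be the outer function with $|p_0|=|p|$ on the circle and $p_0(0)>0$. Let $M$ be the lower triangular Toeplitz matrix of order $g+1$ formed from the first $g+1$ Taylor coefficients of $A/p_0$. Let $x$ be any right singular vector of $M$ for its largest singular value. If $w\le g$, then
\begin{equation}\label{svd}
p(z)=p_0(z)\,\frac{(Mx)(z)}{x(z)},
\end{equation}
where vectors are identified with polynomials of degree at most $g$.
\end{Le}

\begin{proof}
The Blaschke product $U=p/p_0$ has $w$ zeros $\lambda_j$, and its first $g+1$ coefficients are those of $A/p_0$. So $Mx$ is the truncation of $Ux$ to degree $g$. It follows that $\|Mx\|\le\|Ux\|=\|x\|$, with equality exactly when $Mx=Ux$. If $w\le g$, equality is attained by $\prod_j(1-\bar\lambda_jz)$, and hence by every maximizing vector.
\end{proof}

The receiver (\ref{svd}) is thus a KK reconstruction followed by one singular value decomposition, of the size of the guard band.

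\begin{Le}\label{Le4}
As $T\to\infty$, $w/T\to W$ in probability, and $E_T\to E$ in distribution in $L^2(\Pi)$.
\end{Le}

\begin{proof}
The covariances of $(E_T,E_T')$ are Riemann sums that converge pointwise and boundedly to those of $(E,E')$. The covariance operators of $E_T$ on $L^2(\Pi)$ therefore converge weakly, and their traces converge. This implies convergence in trace norm, and hence the second claim.

The ratio $w/T$ is the average of $\im(E_T'/E_T)/2\pi$ over a period. Its mean tends to $W$, by the calculation that gave (\ref{rice}). For large $T$, the density of $E_T(0)$ and each moment of $E_T'(0)$ are uniformly bounded. So we can approximate $\im(E_T'/E_T)$ in mean, uniformly in $T$, by a bounded continuous function $\Lambda(E_T,E_T')$.

The cross-covariances of $(E_T,E_T')$ at lag $t$ have mean squares over a period equal to $\sum_k\sigma_k^4(2\pi k/T)^{2j}$, $j=0,1,2$. These are $O(1/T)$. The covariance of the values of $\Lambda$ at two times is a continuous function of the joint covariance matrix, and it vanishes when the cross-covariances do. The variance of the time average of $\Lambda$ therefore tends to zero.
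\end{proof}

\begin{Th}\label{Th3}
For the blocks (\ref{block}), let $W<G$. Then (\ref{svd}) is exact with probability tending to one as $T\to\infty$. Further, let $Y_T$ be noisy photocurrents with
\[
\left\langle\frac1T\int_0^T\big|Y_T-|E_T|^2\big|\,\df t\right\rangle\to0 ,
\]
however slowly. Let $q_T$ be a measurable choice of minimizer of $\int_0^T(|q|^2-Y_T)_+\df t$ among the $T$-periodic fields with carrier $A$ and no other harmonics of order at most $g$. Then
\[
\left\langle\frac1T\int_0^T|q_T-E_T|^2\,\df t\right\rangle\to0 .
\]
\end{Th}

\begin{proof}
The first claim follows from Lemmas~\ref{Le3} and \ref{Le4}. For the second, translate the pair $(E_T,q_T)$ by an independent time that is uniform on $[0,T]$. This preserves the law of $E_T$ and turns expected block averages into expected averages against $\Pi$. As in Corollary~\ref{Co1}, the quantity $\Delta_T=\int(|q_T|^2-|E_T|^2)_+\df\Pi$ tends to zero in mean.

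Take any sequence $T\to\infty$. By Lemma~\ref{Le4} and Skorokhod's representation, we may assume that, along a subsequence, a.s.\ $E_T\to E$ in $L^2(\Pi)$ and $\Delta_T\to0$. Then $\Delta(q_T)\to0$, and so $\limsup\|q_T\|\le\|E\|$ in the norm of $L^2(\Pi)$. The set $\cA$ is weakly closed and contains $q_T$, and $\Delta$ is weakly lower semicontinuous. By Theorem~\ref{Th1}, the only weak limit point of $q_T$ is $E$. The bound on the norms makes the convergence strong. Finally,
\[
\|q_T-E_T\|^2\le4\|E_T\|^2+2\Delta_T ,
\]
and the right-hand side is uniformly integrable. Hence the left-hand side tends to zero in mean.
\end{proof}

For the converse we add the assumption
\begin{equation}\label{tail}
s>0\ \text{on}\ (G,\infty),\qquad \frac{s'(\nu)}{s(\nu)}=O(1/\nu)\ \text{as}\ \nu\to\infty ,
\end{equation}
with $s$ continuously differentiable for large $\nu$. This covers, for instance, a Butterworth roll-off of order at least two. It also covers a flat spectrum with an arbitrarily weak $\nu^{-4}$ skirt, whose threshold is arbitrarily close to (\ref{trade}).

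\begin{Th}\label{Th4}
For the blocks (\ref{block}), assume (\ref{tail}). For every $T$,
\begin{equation}\label{opt}
\max_\Phi\ \Pr\{\Phi(|p|)=p\}=\Pr\{w\le g\},
\end{equation}
where $\Phi$ ranges over all measurable functions of the noiseless modulus on the circle. The maximum is attained by (\ref{svd}). As $T\to\infty$, it tends to $1$ if $G>\nu_ce^{-\rho}$ and to $0$ if $G<\nu_ce^{-\rho}$.
\end{Th}

\begin{proof}
By Lemmas~\ref{Le3} and \ref{Le4}, it suffices to show that, for each $\Phi$,
\begin{equation}\label{null}
\Pr\{\Phi(|p|)=p,\ w>g\}=0 .
\end{equation}
Write $p=A+X$, and let $\gamma$ be the law of $X$. Let $\mathcal D$ be the set of vectors $\lambda$ of $g+1$ distinct nonzero points of the unit disk. For $\lambda\in\mathcal D$, let $U_\lambda$ be the Blaschke product with these zeros and $U_\lambda(0)>0$. Let $P_>$ retain the harmonics of order greater than $g$.

If $p$ vanishes at all the $\lambda_j$, then
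\begin{equation}\label{split}
p/U_\lambda=\Psi(\lambda)+v,\qquad v=P_>(\bar U_\lambda X),
\end{equation}
where $\Psi(\lambda)$ is the Taylor polynomial of degree $g$ of $A/U_\lambda$. The constant term of $\Psi(\lambda)$ is a positive multiple of $A$. So $\Psi$ is a real analytic map from $2g+2$ to $2g+1$ real dimensions. We will show that $v$ cannot supply the missing dimension.

\emph{Step 1. For every $\lambda\in\mathcal D$, the law of $v$, conditioned on $p(\lambda_j)=0$ for all $j$, is equivalent to $\gamma$.}

The Cameron--Martin space $\cC$ of $\gamma$ is the Hilbert space with orthonormal basis $e_k=\sigma_kz^k$, $k>g$. The backward shift $Lx=P_>(x/z)$ acts by
\[
Le_{g+1}=0,\qquad Le_{k+1}=(\sigma_{k+1}/\sigma_k)\,e_k .
\]
By (\ref{tail}), $\sigma_{k+1}/\sigma_k=1+O(1/k)$. So $L$ differs by an HS operator from the unweighted backward shift $L_0$ in this basis. Both $L$ and multiplication by $z$ have spectral radius one on $\cC$.

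The map $Zx=P_>(\bar U_\lambda x)$ equals $U^\sharp(L)$, where $U^\sharp(z)=\overline{U_\lambda(\bar z)}$ is analytic on a disk of radius greater than one. By Cauchy's formula and the resolvent identity, $Z-U^\sharp(L_0)$ is HS. The operator $U^\sharp(L_0)$ is the adjoint of the isometry $U_\lambda(L_0^*)$. Hence $ZZ^*-I$ is HS on $\cC$.

Let $Q$ project $\cC$ orthogonally onto the subspace $\cC_\lambda$ of functions vanishing at all the $\lambda_j$. This subspace has finite codimension. The map $Z$ takes it bijectively onto $\cC$, with bounded inverse given by multiplication by $U_\lambda$. After conditioning, $X$ is Gaussian with mean in $\cC$ and covariance $Q$ in the basis $e_k$. So $v$ is Gaussian with mean in $\cC$ and covariance $ZQZ^*$. This operator is invertible and differs from $I$ by an HS operator. These are the conditions of the Feldman--H\'ajek theorem for equivalence with $\gamma$ \cite{Bogachev}.

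\emph{Step 2. For every fixed $v$, the set}
\[
\mathcal N_v=\big\{\lambda\in\mathcal D:\ \Phi(|\Psi(\lambda)+v|)=U_\lambda\,(\Psi(\lambda)+v)\big\}
\]
\emph{has Lebesgue measure zero.}

If $\lambda,\lambda'\in\mathcal N_v$ and $\Psi(\lambda)=\Psi(\lambda')$, then $U_\lambda=U_{\lambda'}$, so $\lambda'$ is a permutation of $\lambda$. Thus $\mathcal N_v$ meets each level set of $\Psi$ in finitely many points. Outside a closed null set, the real analytic map $\Psi$ has locally constant rank, at most $2g+1$. There, in suitable local coordinates, its level sets are parallel affine spaces of positive dimension. The claim follows from Fubini's theorem.

\emph{Step 3. Proof of (\ref{null}).}

By Step 2 and Fubini's theorem, $\gamma\{v:\lambda\in\mathcal N_v\}=0$ for almost every $\lambda$. Let $\mathcal S$ be the event $\Phi(|p|)=p$. By (\ref{split}) and Step 1, for almost every $\lambda$ the event $\mathcal S$ has conditional probability zero given that $p$ vanishes at all the $\lambda_j$.

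Let $n(p)$ be the number of $\lambda\in\mathcal D$ whose entries are all zeros of $p$. The Kac--Rice formula \cite{AW} gives
\[
\langle n(p)1_{\mathcal S}\rangle=\int_{\mathcal D}r(\lambda)\Big\langle1_{\mathcal S}\prod_j|p'(\lambda_j)|^2\Big\rangle_{\!\lambda}\df\lambda=0 .
\]
Here $r(\lambda)$ is the density at zero of the nondegenerate Gaussian vector $(p(\lambda_j))_j$, and $\langle\cdot\rangle_\lambda$ is the expectation given that this vector vanishes.

The zeros of $p$ in the disk are nonzero, because $A\ne0$. They are a.s.\ simple: with the other coefficients fixed, a multiple zero forces $\xi_{g+1}$ to be one of the countably many critical values of a nonconstant meromorphic function. Hence $n(p)\ge1$ a.s.\ on the event $w>g$, and (\ref{null}) follows.
\end{proof}

\section{The dual problem of known initial samples}\label{sec:dual}

With time and frequency exchanged, the coefficients in (\ref{block}) form a causal sequence and $|p|$ is its Fourier magnitude. The carrier becomes a reference impulse, and the guard band becomes a delay of $g$ samples between the reference and the object.

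Consider an object of $n$ independent, identically distributed circular Gaussian samples. Conventional holography takes $g\ge n$. The convex method of \cite{Huang} needs no delay, but its guarantee requires an impulse at least as large as the $\ell^1$ norm of the object. This is a reference-to-object energy ratio $\rho$ of order $n$. Theorem~\ref{Th3} shows that, for a fixed ratio $g/n>0$ and $n\to\infty$, the bounded energy ratio
\[
\rho>\log\left(1+\frac{n}{2g}\right)
\]
is enough. Recovery is then exact with probability tending to one, and the mean square error of the convex receiver tends to zero with the noise. Lemma~\ref{Le3} applies equally when the first $g+1$ samples are arbitrary known values, with $A$ replaced by their generating polynomial.

\section{Conclusions}

For regular single-sideband fields with no prescribed upper band edge, the intensity and the lowest $G$ hertz of the spectrum determine the field if $G$ exceeds the winding rate, and fail to determine it if $G$ is smaller. Minimum phase is the case of zero winding rate. Above the threshold, a convex receiver recovers filtered samples with an error linear in the noise. For Gaussian signals the threshold is $G=\nu_ce^{-\rho}$. For Gaussian blocks satisfying (\ref{tail}), no receiver has a higher probability of exact recovery than a KK reconstruction corrected by one singular vector.

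Three questions are not settled here. We have not classified the critical case $W=G$. The stability constant of Theorem~\ref{Th1} is a.s.\ finite, but we have not estimated its distribution, which would fix the noise penalty near the threshold. Finally, Theorem~\ref{Th4} excludes exact recovery when $G<W$, but it gives no lower bound on the mean square error that is uniform in the block length.

\end{document}
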